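\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Kn}{\mathsf{K}_n}

\begin{document}

\title{On Generalization Bounds for Knowledge Distillation: A Tangent-Line Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model trained by knowledge distillation often generalizes about as well as its teacher. Li and He gave a quantitative version of this observation: if the teacher's generalization gap is $\sigma^2$-sub-Gaussian, then the student's expected gap exceeds the teacher's by at most $\sigma\sqrt{2\Kn}$, where $\Kn$ is the Kullback--Leibler divergence between the two training processes. We prove this theorem, with the same hypothesis and constant, by integrating one tangent-line inequality for the exponential function. The proof uses no variational formula, no Jensen inequality, and no optimization step. Their lower bound and sharpness-aware bound follow in a few more lines. The ingredients are classical, and the contribution is a more economical way of combining them. Finally, a Gaussian case study shows that, within a natural family, the inequality we integrate is the only one that yields the sharp constant.
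\end{abstract}

\begin{IEEEkeywords}
Knowledge Distillation, Generalization Bounds, Transportation Lemma, Young's Inequality, Sharpness
\end{IEEEkeywords}

\section{Introduction}
In knowledge distillation \cite{hinton}, a \emph{student} model learns from the predictions of a trained \emph{teacher}. Its success has been explained through data geometry and optimization bias in linear models \cite{phuong}, through privileged information \cite{lopez}, and through variance reduction \cite{menon}. Li and He \cite{lihe} take an information-theoretic approach. They compare the joint law of the training set and the learned model in the two pipelines, and call the Kullback--Leibler (KL) divergence between these laws the \emph{distillation divergence} $\Kn$. Their main theorem bounds the student's expected generalization gap by the teacher's plus $\sigma\sqrt{2\Kn}$. It is accompanied by a lower bound under a central condition and by a variant involving the sharpness of the loss.

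Mathematically, the main theorem is an instance of the transportation lemma \cite[Lemma~4.18]{blm}; see also \cite{bg,agrawal}. The same lemma underlies the mutual information bounds of \cite{russo,xu}. The usual proof, followed in \cite{lihe}, derives the Donsker--Varadhan inequality \cite{dv} from Jensen's inequality, applies it to a family of test functions, and optimizes over the family. The shortest earlier proof we know, and the closest to ours, is that of Hellstr\"om and Durisi \cite{hd}, who build on Catoni \cite{catoni}. They change measure in an exponential moment bound, apply Jensen's inequality, and substitute a parameter proportional to the unknown gap. Two other elementary routes use a relaxed Young inequality \cite{chu} and data processing for events \cite{liu}, but both lose constants in the bound on the expected gap.

This note proves the theorem by a single integration. We write down the tangent line to the exponential whose slope is the likelihood ratio of the two processes, and average it under the teacher process. Every resulting term is evaluated by a definition or bounded by the hypothesis. The tangent-line inequality is Young's inequality for $r\log r$. Its integrated form is the easy half of the variational formula of Nguyen, Wainwright, and Jordan \cite{nwj}, and is a familiar route to the Donsker--Varadhan inequality. We therefore claim a streamlined proof and no new principle. The saving is clear relative to \cite{lihe} and modest relative to \cite{hd}; Remark~\ref{rem:compare} lists the steps removed.

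We then recover the other two theorems of \cite{lihe}. We also give a Gaussian distillation problem in which the main bound is an equality, and use it to show that the coefficients of our scalar inequality are forced. The proof of the main theorem does not depend on this additional material.

\section{Preliminaries and Problem Formulation}
This section recalls the model of \cite{lihe}. No result of that paper is used.

\subsection{Notation}
Logarithms are natural and $0\log0=0$. An integrable random variable $G$ is \emph{$\sigma^2$-sub-Gaussian}, where $\sigma\ge0$, if
\[
\E\big[e^{\lambda(G-\E[G])}\big]\le e^{\lambda^2\sigma^2/2}
\qquad\text{for all }\lambda\in\R.
\]
For probability measures $\mu\ll\pi$ with $r=d\mu/d\pi$, set $\KL(\mu\|\pi):=\int r\log r\,d\pi\in[0,\infty]$. If $\mu\not\ll\pi$, set $\KL(\mu\|\pi):=\infty$.

\subsection{Training Processes and Generalization Gaps}
Let $P$ be a distribution on $\mathcal Z=\mathcal X\times\mathcal Y$, let $\mathcal F$ be a class of predictors, and let $\ell:\mathcal F\times\mathcal Z\to[0,\infty)$ be a measurable loss. For $f\in\mathcal F$ and $D=(z_1,\dots,z_n)$, write
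\begin{gather*}
L_P(f):=\E_{Z\sim P}[\ell(f,Z)],\quad
L_D(f):=\frac1n\sum_{i=1}^n\ell(f,z_i),\\
H(D,f):=L_P(f)-L_D(f).
\end{gather*}

\paragraph{Teacher Process}
A possibly randomized algorithm maps a sample $D_n=((X_i,Y_i))_{i=1}^n\sim P^{\otimes n}$ to a model $f_T$. Let $\Delta_T$ be the law of $(D_n,f_T)$, with expectation $\E_T$, and put $\gen_T:=\E_T[H]$.

\paragraph{Student Process}
A second algorithm maps the relabeled sample $\hat D_n=((X_i,f_T(X_i)))_{i=1}^n$ to a model $f_S$. Let $\Delta_S$ be the law of $(\hat D_n,f_S)$, with expectation $\E_S$, and put $\gen_S:=\E_S[H]$.

The distillation divergence is $\Kn:=\KL(\Delta_S\|\Delta_T)$. The bounds below are vacuous when it is infinite, so we assume $\Kn<\infty$. The likelihood ratio $R:=d\Delta_S/d\Delta_T$ then exists, and by definition
\begin{equation}
\begin{gathered}
\E_T[R]=1,\qquad \E_T[R\log R]=\Kn,\\
\E_T[RG]=\E_S[G],
\end{gathered}
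\label{eq:defs}
\end{equation}
where the last identity holds whenever either side is defined.

\section{Generalization Bounds via a Tangent Line}
Our only tool is the scalar inequality
\begin{equation}
ru\le r\log r+e^u-r,\qquad r\ge0,\ u\in\R.
\label{eq:tangent}
\end{equation}
For $r>0$, this is $1+x\le e^x$ at $x=u-\log r$, multiplied by $r$. For $r=0$, it reads $0\le e^u$.

\subsection{Upper Bound under Sub-Gaussianity}

\begin{theorem}[{Upper Bound \cite[Theorem~1]{lihe}}]
\label{thm:upper}
If $H$ is $\sigma^2$-sub-Gaussian under $\Delta_T$, then
\[
\gen_S\le\gen_T+\sigma\sqrt{2\Kn}.
\]
\end{theorem}

\begin{proof}
Suppose $\sigma,\Kn>0$, and put $t=\sqrt{2\Kn}$ and $V=(H-\gen_T)/\sigma$. The hypothesis gives $\E_T[e^{tV}]\le e^{t^2/2}=e^{\Kn}$. By \eqref{eq:tangent},
\begin{equation}
R\,(tV-\Kn)\le
\underbrace{R\log R}_{\text{mean }\Kn}
+\underbrace{e^{tV-\Kn}}_{\text{mean }\le1}
-\underbrace{R}_{\text{mean }1},
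\label{eq:key}
\end{equation}
where the means are under $\Delta_T$. The right side is integrable, so we may take $\E_T$ and obtain $t\,\E_S[V]\le2\Kn=t^2$. Thus $\E_S[V]\le t$, which is the claim.

The numbers $\sigma$ and $\Kn$ were needed only as upper bounds. If either is zero, replace it by $\varepsilon>0$ and let $\varepsilon\downarrow0$.
\end{proof}

The form of $H$ played no role. Running the proof for $G$ and $-G$ shows that every $G$ that is $\sigma^2$-sub-Gaussian under $\Delta_T$ is integrable under $\Delta_S$ and satisfies
\begin{equation}
\big|\E_S[G]-\E_T[G]\big|\le\sigma\sqrt{2\Kn}.
\label{eq:general}
\end{equation}

\begin{remark}[Comparison with Earlier Proofs]
\label{rem:compare}
The proof in \cite{lihe} needs the Donsker--Varadhan lemma, a bound on the log-moment generating function, and a minimization over $\lambda$. Our exponent $t/\sigma$ is the minimizer found there. It can be written down in advance because it is the value at which the sub-Gaussian moment bound equals $e^{\Kn}$.

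Transcribed to this setting, the proof in \cite{hd} first changes measure to obtain $\E_S[e^{\lambda V-\lambda^2/2-\log R}]\le1$. It then applies Jensen's inequality, takes logarithms, and sets $\lambda=\E_S[V]$ to reach a quadratic inequality. Integrating \eqref{eq:key} replaces all of these steps. Moreover, that substitution presupposes that $\E_S[V]$ is finite, whereas \eqref{eq:key} supplies its own integrable majorant. The set $\{R=0\}$, which \cite{hd} excludes by assuming mutual absolute continuity, needs no separate treatment.
\end{remark}

\subsection{Lower Bound under the Central Condition}
The second bound rests on a different moment hypothesis \cite{wu,lihe}.

\begin{definition}[Central Condition]
Let $\eta>0$ and $0<c\le1$. An integrable random variable $G$ satisfies the $(\eta,c)$-central condition if $\E[e^{-\eta G}]\le e^{-c\eta\E[G]}$.
\end{definition}

\begin{theorem}[{Lower Bound \cite[Theorem~3]{lihe}}]
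If $H$ satisfies the $(\eta,c)$-central condition under $\Delta_T$, then
\[
\gen_S\ge c\,\gen_T-\Kn/\eta.
\]
\end{theorem}

\begin{proof}
In \eqref{eq:tangent}, take $r=R$ and $u=\eta(c\,\gen_T-H)$. Since $\E_T[e^u]\le1$, the right side is integrable with mean at most $\Kn$. Hence $\gen_S$ exists in $(-\infty,\infty]$, and $\eta(c\,\gen_T-\gen_S)\le\Kn$.
\end{proof}

\subsection{A Gaussian Case Study of Equality}
The following artificial problem shows that \eqref{eq:key} gives nothing away. Fix $\sigma,t>0$ and an odd $n$. Let $\mathcal X=\{-1,0,1\}$ and $\mathcal Y=\R$. Under $P$, the feature is uniform on $\{-1,1\}$ and the label is $0$. For $w\in\R$, set
\[
f_w(x)=w\,\mathbf 1\{x=0\},\quad
\ell(f_w,(x,y))=|w|-wx\ge0.
\]
Every predictor labels the sample correctly, so $\hat D_n=D_n$ almost surely. Also $H(D,f_w)=w\bar x$, where the feature average $\bar x$ is almost surely nonzero.

Let the teacher output $w=\sigma N/\bar x$ and the student output $w=\sigma(N'+t)/\bar x$, where $N,N'$ are standard normal variables independent of the data. (Both output $0$ if $\bar x=0$.) Given the data, $V=H/\sigma$ has law $\mathcal N(0,1)$ for the teacher and $\mathcal N(t,1)$ for the student. Therefore
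\[
R=e^{tV-t^2/2},\quad \Kn=t^2/2,\quad \gen_S-\gen_T=\sigma t.
\]
So Theorem~\ref{thm:upper} is an equality, and \eqref{eq:key} is an equality almost surely.

One may ask whether a different scalar inequality could do the same job. The three identities in \eqref{eq:defs} suggest the family
\begin{equation}
rv\le a\,r\log r+br+\varphi(v),\qquad r\ge0,\ v\in\R,
\label{eq:family}
\end{equation}
with $a,b\in\R$ and $\varphi:\R\to[0,\infty)$ Borel. Integration gives $\E_S[V]\le a\Kn+b+\E_T[\varphi(V)]$. In the example, this proves Theorem~\ref{thm:upper} only if
\begin{equation}
at^2/2+b+\E[\varphi(N)]\le t.
\label{eq:sharpconst}
\end{equation}

\begin{proposition}[Uniqueness of the Scalar Inequality]
\label{prop:unique}
Let $t>0$. If \eqref{eq:family} and \eqref{eq:sharpconst} hold, then
\[
a=\frac1t,\quad b=\frac t2-\frac1t,\quad
\varphi(v)=\frac1t\,e^{tv-t^2/2}\ \text{ for a.e. }v.
\]
\end{proposition}

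\begin{proof}[Proof Sketch]
Condition \eqref{eq:sharpconst} forces equality in \eqref{eq:family} along the curve $r=e^{tv-t^2/2}$. Tangency along this curve determines $a$, $b$, and $\varphi$. The Appendix gives the full proof.
\end{proof}

With these values, \eqref{eq:family} is a rearrangement of \eqref{eq:key} divided by $t$. The proposition concerns only proofs of the form \eqref{eq:family}.

\subsection{The Sharpness-Aware Bound}
Identify models with Euclidean parameter vectors, and let $U$ be an independent perturbation, uniform on the centered ball of radius $\rho$. Following \cite{lihe}, define
\begin{align*}
S_P(f)&:=\E_U[L_P(f+U)]-L_P(f),\\
S_D(f)&:=\E_U[L_D(f+U)]-L_D(f),\\
H_U(D,f)&:=\E_U[H(D,f+U)].
\end{align*}
We regard all three as functions of $(D,f)$. As in \cite{lihe}, the expected risks involved are taken to be finite. The local optimality hypothesis made there, that perturbation does not lower the student's expected population risk, reads $\E_S[S_P]\ge0$.

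\begin{theorem}[{Sharpness-Aware Bound \cite[Theorem~4]{lihe}}]
Suppose that $\E_S[S_P]\ge0$ and that, under $\Delta_T$, $H_U$ is $\sigma_u^2$-sub-Gaussian and $S_D$ is $\nu^2$-sub-Gaussian. Then
\[
\gen_S\le\gen_T+\E_T[S_P]+(\sigma_u+\nu)\sqrt{2\Kn}.
\]
\end{theorem}

\begin{proof}
We have $H+S_P=H_U+S_D$, since both sides equal $\E_U[L_P(f+U)]-L_D(f)$. Adding the bounds \eqref{eq:general} for $H_U$ and $S_D$ gives
\[
\E_S[H+S_P]\le\E_T[H+S_P]+(\sigma_u+\nu)\sqrt{2\Kn}.
\]
Now drop the nonnegative term $\E_S[S_P]$.
\end{proof}

The split into $H_U$ and $S_D$ is due to \cite{lihe}. Writing it as a pointwise identity lets one calculation serve for both processes.

\section{Conclusion and Future Work}
The three generalization theorems of Li and He follow from $1+x\le e^x$ and linearity of expectation. For the main theorem, one inequality integrated once is enough, and the Gaussian example singles it out within the family \eqref{eq:family}. The example also shows that any improvement of the bound must use more than $\sigma$ and $\Kn$. One candidate is the fact that teacher and student are trained on the same features, which none of the proofs above exploits.

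\onecolumn
\section{Appendix}
\subsection{Proof of Proposition~\ref{prop:unique}}

\subsubsection{Statement}
Let $t>0$ and $a,b\in\R$, let $\varphi:\R\to[0,\infty)$ be Borel, and let $N$ be standard normal. Suppose that
\[
g(v,r):=a\,r\log r+br+\varphi(v)-rv\ge0
\qquad\text{for all }v\in\R,\ r\ge0,
\]
and that $at^2/2+b+\E[\varphi(N)]\le t$. Then $a=1/t$, $b=t/2-1/t$, and $\varphi(v)=e^{tv-t^2/2}/t$ for Lebesgue-almost every $v$.

\subsubsection{Proof}
\begin{proof}
Let $r_*(v)=e^{tv-t^2/2}$, the density of $\mathcal N(t,1)$ with respect to $\mathcal N(0,1)$. Then
\[
\E[r_*(N)]=1,\qquad \E[N\,r_*(N)]=t,\qquad \E[r_*(N)\log r_*(N)]=t^2/2,
\]
and hence
\[
\E\big[g(N,r_*(N))\big]=at^2/2+b+\E[\varphi(N)]-t\le0.
\]
Since $g\ge0$, we have $g(v,r_*(v))=0$ for almost every $v$. For each such $v$, the point $r_*(v)>0$ minimizes the differentiable function $g(v,\cdot)$ on $(0,\infty)$. Its derivative therefore vanishes there, which gives
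\[
v=a\big(\log r_*(v)+1\big)+b=at\,v+a\,(1-t^2/2)+b.
\]
Comparing coefficients yields $a=1/t$ and $b=t/2-1/t$. Finally, $g(v,r_*(v))=0$ and the first equality in the last display give
\[
\varphi(v)=r_*(v)\big(v-b-a\log r_*(v)\big)=a\,r_*(v)=\frac1t\,e^{tv-t^2/2}.\qedhere
\]
\end{proof}

\end{document}
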